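# The Eigenvector Heuristic for Grounding Nodes Has a Guarantee That Exact Greedy Lacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fast heuristic for maximizing the smallest eigenvalue of a grounded Laplacian matrix grounds, $k$ times in a row, the node with the largest score computed from the current eigenvector. The score was introduced as a substitute for the true increment of the eigenvalue. We ask whether it is a sound rule in its own right. Assuming exact eigenvectors, we prove a guarantee for every connected $n$-node graph and every $k$, relative to the optimum capped at the minimum degree. The factor is at least a constant times $\gamma$, the mean probability that a random walk from a selected node, killed at a rate equal to the attained eigenvalue, never returns. It becomes $1-e^{-\gamma}-o(1)$ when returns occur early in the walk's life and the optimum is small compared with the minimum degree. For $k\to\infty$ and $k=o(n)$, the rule is asymptotically optimal on tori of fixed dimension at least two and on random regular graphs of fixed degree at least three. For every fixed $k\ge2$, there are also graphs on which it is asymptotically optimal while greedy selection by true increments attains only an $O(1/n)$ fraction of the optimum.**

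***Index Terms*—Grounded Laplacian, node selection, approximation guarantee, escape probability, pinning control.**

## I. Introduction

Many networked systems are steered by fixing the states of a few nodes. The remaining nodes then evolve under a grounded Laplacian matrix, whose smallest eigenvalue sets the speed of leader-follower consensus and measures the quality of a pinning scheme.

Wang, Zhou, Zhang and Chen [1] studied how to choose $k$ grounded nodes so as to maximize this eigenvalue. They showed that the problem is NP-hard and not submodular, and proposed two heuristics. EXACT repeatedly grounds the node that raises the eigenvalue most. APPROX replaces this increment by the score $u(x)\sum_{y\sim x}u(y)$, where $u$ is the current eigenvector. Neither comes with a guarantee, and the case for APPROX is that it imitates EXACT cheaply.

We ask the following question: *is the score a good selection rule even where it is a bad estimate of the increment?* This situation arises easily. By interlacing, the increment is at most the gap between the two lowest eigenvalues, which is tiny whenever two weakly coupled regions are equally poorly controlled.

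The answer is yes, to an extent governed by a random walk. With exact eigenvectors, we prove three results.

1. On every connected graph, APPROX attains at least a fraction
$$\frac{1-e^{-\gamma/\beta}}{(1+\eta)(1+2\eta)(1+4\eta)}$$
of the optimum capped at the minimum degree (Theorem 5.1). Here $\gamma$ is the mean escape probability of the selected nodes, and $\eta\le1$ measures how late the returns occur. The number $\beta\le2$ is close to $1$ when the optimum is much smaller than the minimum degree. The dependence on $\gamma$ is sharp to first order as $\gamma\to0$ (Proposition 4.2).
2. If $k\to\infty$ and $k=o(n)$, APPROX attains $1-o(1)$ of the optimum on tori of fixed dimension $D\ge2$ and on random regular graphs of fixed degree $d\ge3$ (Corollaries 6.2 and 6.3).
3. The first guarantee is false for EXACT. For each fixed $k\ge2$, EXACT can lose a factor of order $n$ on graphs where APPROX is asymptotically optimal (Theorem 4.1).

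The proof of the guarantee does not estimate individual increments. It takes the entrywise maximum of all eigenvectors met while the eigenvalue crosses a short interval, and bounds the norm of this envelope from both sides.

## II. Related Works

The role of the grounded eigenvalue in pinning control is developed in [2]. Pirani and Sundaram [3] bounded it for a given grounded set, including on random graphs. Ravichandran [4] used interlacing polynomials to find principal submatrices whose extreme eigenvalue is controlled by the spectrum of the whole matrix.

Optimal node selection is tractable on paths and rings [5]. Clark et al. [6] reach a prescribed eigenvalue through a submodular surrogate, using more nodes by a matrix-dependent logarithmic factor. For a fixed budget, the heuristics of [1] remain without a guarantee in the revised version [7]. Mao, Fan and Lü [8] use a nearly identical score. They observe that it often beats exact greedy selection and leave the reason open. Our results identify one mechanism. We know of no earlier approximation guarantee for either score.

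The factor $1-e^{-\gamma}$ resembles the bound of Nemhauser, Wolsey and Fisher [9] and its extension by Das and Kempe [10], in which $\gamma$ is a submodularity ratio. That approach has been applied to edge addition for grounded Laplacians [11]. For node selection, however, all single-node increments vanish when the smallest eigenvalue is multiple. Moreover, a bound of that type would also cover EXACT.

Several of our ingredients are classical. Taking maxima of subsolutions is the basic step of Perron's method, and obstacle problems appear in eigenvalue optimization over potentials [12]. The rank-one update (2) is standard in group centrality optimization [13]. That many small absorbers produce an eigenvalue close to their total capacity per unit volume is the "crushed ice" principle [14].

## III. Preliminary

### A. Notations and graph

Let $\mathcal G=(V,E)$ be a connected simple graph with $n$ nodes, degrees $d_x$ and minimum degree $\delta$. Its Laplacian $L$ satisfies $f^\top Lf=\sum_{xy\in E}(f(x)-f(y))^2$. We write $y\sim x$ for adjacency, $e_x$ for a coordinate vector and $\|\cdot\|$ for the Euclidean norm. Inequalities and maxima of vectors and matrices are entrywise.

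### B. Grounded Laplacian Matrix

For $S\subsetneq V$, let $L(S)$ be $L$ without the rows and columns of $S$, and let $\lambda(S)$ be its smallest eigenvalue. Vectors and matrices indexed by $V\setminus S$ are extended by zero. Thus $\lambda(S)$ is the minimum of $f^\top Lf/\|f\|^2$ over nonzero $f$ vanishing on $S$. It is nondecreasing in $S$ and has a nonnegative eigenvector. Testing with the indicator of $V\setminus S$ gives
$$\lambda(S)\le\frac{\sum_{x\in S}d_x}{n-|S|}.\tag{1}$$

For $z<\lambda(S)$, the matrix $L(S)-zI$ is positive definite with nonpositive off-diagonal entries. Hence its inverse $K_S^z$ is nonnegative. For $x\notin S$, block inversion gives
$$K^z_{S\cup\{x\}}=K^z_S-\frac{K^z_Se_xe_x^\top K^z_S}{K^z_S(x,x)}.\tag{2}$$
In particular, the entries of $K_S^z$ do not increase as $S$ grows.

### C. Killed Random Walk

Consider the walk that crosses each incident edge at rate $1$ and is killed at rate $\mu>0$. Put $R=(L+\mu I)^{-1}$ and $h_x=Re_x/R_{xx}$. Then $h_x(y)\in[0,1]$ is the probability that the walk started at $y$ visits $x$.

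*Definition 3.1:* The *capacity*, *escape probability* and *return delay* of a node $x$ at rate $\mu$ are
$$c_x=\frac1{R_{xx}},\qquad \gamma_x=\frac{c_x}{d_x+\mu},\qquad \sigma_x=\frac{\mu(R^2)_{xx}}{R_{xx}}.$$
For a nonempty set $S$, define the averages
$$\gamma(S)=\frac1{|S|}\sum_{x\in S}\gamma_x,\qquad \sigma(S)=\frac{\sum_{x\in S}\gamma_x\sigma_x}{\sum_{x\in S}\gamma_x}.$$

From $(L+\mu I)h_x=c_xe_x$ we get
$$c_x=h_x^\top(L+\mu I)h_x=\mu\sum_yh_x(y)=d_x+\mu-\sum_{y\sim x}h_x(y),\tag{3}$$
and therefore
$$0<\gamma_x\le1,\qquad \frac{\mu}{d_x+\mu}\le\sigma_x=\frac{\sum_yh_x(y)^2}{\sum_yh_x(y)}\le1.\tag{4}$$
By (3), $\gamma_x$ is the probability that the walk started at $x$ never returns. The delay $\sigma_x$ is the average age of this walk during the time it spends at $x$, in units of its mean lifetime $1/\mu$.

## IV. Problem Formulation

### A. Problem Statement

Fix $1\le k<n$ and let $\lambda^*=\max_{|T|=k}\lambda(T)$. Both algorithms of [1] start from $S_0=\emptyset$ and set $S_{t+1}=S_t\cup\{x_t\}$ for $0\le t<k$. Write $\lambda_t=\lambda(S_t)$.

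EXACT chooses $x_t\notin S_t$ to maximize $\lambda(S_t\cup\{x_t\})$. APPROX takes a nonnegative eigenvector $u_t$ of $L(S_t)$ for $\lambda_t$ and chooses $x_t\notin S_t$ to maximize
$$C_t(x)=u_t(x)\sum_{y\sim x}u_t(y)=(d_x-\lambda_t)\,u_t(x)^2.$$
The implementation in [1] approximates $u_t$ numerically, whereas we take it to be exact throughout. Ties may be broken arbitrarily, and any nonnegative eigenvector may be used when $\lambda_t$ is multiple.

*Problem 1:* Bound $\lambda(S_k)/\lambda^*$ for APPROX without assuming that the score is close to the increment.

Three examples show what form an answer can take.

### B. Failure of exact greedy selection

*Theorem 4.1:* For every fixed $k\ge2$ there are connected graphs with $n\to\infty$ on which APPROX attains $(1-o(1))\lambda^*$, while EXACT, without meeting a tie, attains $O(1/n)\lambda^*$. The set $S$ returned by EXACT has $\gamma(S)\ge1-1/k-o(1)$ at rate $\lambda(S)$.

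**Proof.** Put $q_j=k2^{k-j}$ and $Q_j=q_1+\dots+q_j$. Take two cliques $V_1,V_2$ of size $N\to\infty$, and bridge nodes $y_1,\dots,y_k$. Join $y_j$ to $q_j$ nodes of each clique, so that no clique node meets two bridges.

Let $|S|\le k$ and $s_i=|S\cap V_i|$. Let $u\ge0$ be a unit eigenvector for $\lambda=\lambda(S)$, and put $\rho_i=\sum_{v\in V_i}u(v)^2$. Testing with the indicator of $V_i\setminus S$ gives $\lambda\le s_i+o(1)$, so $\lambda\le k/2+o(1)$. The eigenvalue equation and Cauchy–Schwarz give $u=O(N^{-1/2})$ on the cliques. The same then holds on the bridges, whose degrees are at least $2k$. Thus $\rho_1+\rho_2=1-o(1)$.

The clique edges meeting $S$ give $\lambda\ge s_1\rho_1+s_2\rho_2$. Hence $\lambda=\min(s_1,s_2)+o(1)$, and $\rho_i=o(1)$ if $V_i$ has strictly more grounded nodes than the other clique. In particular, $\lambda^*=\lfloor k/2\rfloor+o(1)$.

*APPROX.* Bridges have score $o(1)$. The largest score in $V_i$ is $\rho_i+o(1)$. The lower bound follows by averaging, and the upper bound follows from $(d_v-\lambda)u(v)\le\sqrt{N\rho_i}+O(N^{-1/2})$. So APPROX always selects from a clique with the fewest grounded nodes, and it attains $\lfloor k/2\rfloor+o(1)$.

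*EXACT.* We first show that
$$N\lambda(\{y_1,\dots,y_j\})=Q_j+o(1).\tag{5}$$
The upper bound is (1). For the lower bound, let $\bar u_i$ be the mean of $u$ on $V_i$. The edges of $V_i$ contribute $N\sum_{v\in V_i}(u(v)-\bar u_i)^2$ to $\lambda=O(1/N)$, so $u=\bar u_i+O(1/N)$ on $V_i$. Hence $N(\bar u_1^2+\bar u_2^2)=1-o(1)$, and the edges at the grounded bridges contribute $(Q_j+o(1))/N$.

Now suppose that $S=\{y_1,\dots,y_{j-1}\}$. Adding $y_i$ with $i>j$ gives $N\lambda\le Q_{j-1}+q_i\le Q_j-k$. If a node of one clique is added, test with the vector equal to $1$ on the other clique, $1/2$ on $y_j,\dots,y_k$, and $0$ elsewhere. This gives
$$N\lambda\le Q_{j-1}+\tfrac12(q_j+\dots+q_k)=Q_j-k/2.$$
By (5), $y_j$ is the unique best choice for large $N$. So EXACT grounds all the bridges and attains $(Q_k+o(1))/N$.

Finally, take this value as the rate $\mu$, and let $x=y_j$. By symmetry, $h_x$ has the same mean $\bar h$ on both cliques. Since $h_x^\top Lh_x\le c_x=O(1)$, it equals $\bar h+o(1)$ on them. By (3),
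$$c_x=2Q_k\bar h+o(1)=2q_j(1-\bar h)+o(1).$$
Thus $\gamma_x\to Q_k/(Q_k+q_j)\ge1-q_j/Q_k$. Averaging over $j$ completes the proof. □

At the first step in this graph, every increment is $O(1/n)$, while a clique node has score about $1/2$ for the unit eigenvector. APPROX succeeds here although its score is far from the increment.

### C. The minimum degree barrier

Attach one leaf to a clique with more than $k$ nodes. APPROX first grounds the neighbor of the leaf. From then on the leaf has score zero, so unfavorable tie-breaking never selects it, and $\lambda(S_k)\le1$. Yet $\lambda^*\ge k-1$.

We therefore compare APPROX with $\min\{\lambda^*,\delta\}$. This equals $\lambda^*$ whenever more than $k$ nodes have degree $\delta$, because one of them stays ungrounded. That covers all regular graphs and all networks with more than $k$ leaves.

### D. Nodes with small escape probability

The score overrates a node whose edges mostly lead the walk back to it.

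*Proposition 4.2:* For every integer $p\ge2$ there is a sequence of graphs and budgets with $\lambda^*/\delta\to0$ on which the output of APPROX satisfies, at rate $\mu=\lambda(S_k)$,
$$\gamma(S_k)\to1/p,\qquad\sigma(S_k)\to0,\qquad\lambda(S_k)/\lambda^*\to1/p.$$

**Proof.** Let $k\to\infty$ and $N=k^3$. Take $N$ *ports*, each carrying $k^2$ leaves. Add $k$ *hubs* adjacent to all ports, and $k$ *decoys*, each joined to every port by a separate path of $p$ edges. Then $n\sim Nk^2$. Hubs and decoys have degree $N$, and all other degrees are $O(k^2)$. By (1), $\lambda^*\le(1+o(1))/k$.

Let $S$ consist of $i$ hubs and $j$ decoys, where $1\le i+j\le k$. Since $\mathcal G-S$ is connected, the eigenvector $u$ is unique up to scale and positive off $S$. By symmetry we may take $u=1$ on all ports. As $\lambda(S)\to0$, we have $u=1+o(1)$ on the leaves and on the ungrounded hubs and decoys, and $u$ is linear up to $o(1)$ along each path. The entries of $Lu$ sum to zero, so
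$$\lambda(S)=\frac{\sum_{x\in S}\sum_{y\sim x}u(y)}{\sum_yu(y)}\sim\frac{i+j/p}{k^2}.$$
In particular, $\lambda^*\sim1/k$.

The neighbors of an ungrounded hub or decoy $x$ all have value $(1-\lambda(S)/N)u(x)$. Since $u$ is concave along each path, it strictly decreases from an ungrounded decoy to a port. So decoys outscore hubs, which outscore all other nodes. APPROX thus selects a hub or a decoy first, and only decoys afterwards. This gives $\lambda(S_k)\sim1/(pk)$.

Let $x$ be a decoy, and let $\epsilon$ be the value of $h_x$ on the ports. Its value on the leaves is $\epsilon/(1+\mu)$. By (3), $\mu\sum_yh_x(y)\le N+\mu$, so $\epsilon=O(1/k)$. Along the paths of $x$, the function $h_x$ is linear up to $o(1)$. Hence $c_x\sim N/p$ and $\gamma_x\to1/p$.

Off these paths $h_x\le\epsilon$, since the walk must pass through a port. By (3) and (4), $\sigma_x\le pN\mu/c_x+\epsilon\to0$. A single selected hub does not affect the limits of the averages. □

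## V. Approximation Guarantee

From now on $S_k$ denotes an output of APPROX.

*Theorem 5.1:* Let $\mathcal G$ be any connected graph and let $1\le k<n$. Put $\Lambda=\min\{\lambda^*,\delta\}$ and $\beta=1+\Lambda/\delta$. Take any rate $\mu\ge\lambda(S_k)$, and let $\gamma=\gamma(S_k)$ and $\eta=\sigma(S_k)^{1/3}$ at this rate. Then
$$\mu\ \ge\ \frac{1-e^{-\gamma/\beta}}{(1+\eta)(1+2\eta)(1+4\eta)}\,\Lambda.\tag{6}$$
In particular, the choice $\mu=\lambda(S_k)$ bounds the eigenvalue attained by APPROX from below.

Since $\eta\le1$ and $\beta\le2$, the factor in (6) is always at least $\gamma/80$.

### A. Eigenvector envelopes

In the two lemmas below we assume $\lambda_k\le\mu<\delta$. The largest score is then positive at every step, and we scale $u_t$ so that this score is $1$:
$$(d_y-\lambda_t)u_t(y)^2\le1\quad\text{for all }y,\quad\text{with equality at }y=x_t.\tag{7}$$
Put $w=\eta\mu$. For real $a$, define
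$$I_a=\{t:0\le t<k,\ a\le\lambda_t\le a+w\},\qquad F_a=\max_{t\in I_a}u_t,$$
with $F_a=0$ if $I_a$ is empty. Each $I_a$ consists of consecutive steps.

The first lemma shows that a good solution of size $k$ forces the envelopes to be small.

*Lemma 5.2:* If $-w\le a<\Lambda-2w$, then
$$\|F_a\|^2\le\frac{\beta k}{\Lambda-a-2w}.$$

**Proof.** Assume $I_a\ne\emptyset$. Write $F=F_a$, $b=a+w\in[0,\Lambda)$ and $M=L-bI$. The envelope has three properties.

First, $MF\le0$. Indeed, $Lu_t\le\lambda_tu_t$ holds with equality off $S_t$, and it holds on $S_t$ because $u_t\ge0$ vanishes there. So $Mu_t\le0$ for $t\in I_a$. Given $y$, choose $t\in I_a$ with $F(y)=u_t(y)$. The off-diagonal entries of $M$ are nonpositive, so $(MF)(y)\le(Mu_t)(y)\le0$.

Second, $F^\top MF\ge-w\|F\|^2$. This holds because $F$ vanishes on $S_r$ for $r=\min I_a$, and $\lambda_r\ge a$.

Third, $(d_y-b)F(y)^2\le1$ for all $y$, by (7).

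Let $T$ be an optimal set. Let $g$ equal $F$ on $T$ and $0$ elsewhere, and put $f=F-g\ge0$. Since $f$ vanishes on $T$, the first two properties give
$$(\Lambda-b)\|f\|^2\le f^\top Mf=g^\top Mg+2f^\top MF-F^\top MF\le\sum_{y\in T}(d_y-b)F(y)^2+w\|F\|^2.$$
Add $(\Lambda-b)\|g\|^2$ to both sides and use the third property:
$$(\Lambda-b-w)\|F\|^2\le\sum_{y\in T}\Big(1+\frac{\Lambda-b}{d_y-b}\Big)\le\beta k.$$
The last step uses $0\le b<\Lambda\le\delta\le d_y$. □

### B. Resolvent-based analysis

The second lemma shows that every step contributes to the size of the envelopes, even if it leaves the eigenvalue unchanged.

*Lemma 5.3:* We have
$$\int_{-w}^{\lambda_k}\|F_a\|^2\,da\ \ge\ \frac{k\gamma}{(1+\eta)(1+4\eta)}.$$

**Proof.** Fix $a\in[-w,\lambda_k]$ with $I_a\neq\emptyset$, and let $r=\min I_a$. Put $\nu=\eta^2\mu$ and $z=a-\nu$, and write $K_t=K^z_{S_t}$ for $t\ge r$. These matrices are nonnegative and positive semidefinite, and $K_r$ has spectral norm at most $1/\nu$. Summing (2) over $I_a$ gives
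$$\frac{\|F_a\|^2}{\nu}\ge F_a^\top K_rF_a\ge\sum_{t\in I_a}\frac{(K_tF_a)(x_t)^2}{K_t(x_t,x_t)}.\tag{8}$$
For the numerators, nonnegativity gives $K_tF_a\ge K_tu_t=u_t/(\lambda_t-z)$, and (7) gives $u_t(x_t)^2\ge1/(d_{x_t}+\mu)$.

For the denominators, we claim that every eigenvalue $\theta$ of $L(S_t)$ satisfies
$$\frac1{\theta-z}-\frac1{\theta+\mu}=\frac{\mu+z}{(\theta+\mu)^2}\Big(1+\frac{\mu+z}{\theta-z}\Big)\le\frac{4\mu}{\eta^2(\theta+\mu)^2}.$$
If $\mu+z\le0$, the left side is nonpositive. Otherwise we use $\theta-z\ge\nu$ and $a\le\mu$. These give $\mu+z\le2\mu$ and bound the bracket by $(\mu+a)/\nu\le2/\eta^2$, which proves the claim.

By (2), $0\le K^{-\mu}_{S_t}\le R$ entrywise, so the same inequality holds for the squares of these matrices. The claim and the spectral theorem now give
$$K_t(x,x)\le R_{xx}+\frac{4\mu}{\eta^2}(R^2)_{xx}=R_{xx}\Big(1+\frac{4\sigma_x}{\eta^2}\Big).$$
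Substituting into (8),
$$\|F_a\|^2\ge\sum_{t\in I_a}\frac{\nu}{(\lambda_t-a+\nu)^2}\cdot\frac{\gamma_{x_t}}{1+4\sigma_{x_t}/\eta^2}.$$

Step $t$ belongs to $I_a$ exactly when $a\in[\lambda_t-w,\lambda_t]$, an interval contained in $[-w,\lambda_k]$. Over this interval the first factor integrates to $w/(w+\nu)=1/(1+\eta)$. Finally, Jensen's inequality with weights $\gamma_{x_t}$ gives
$$\sum_{t<k}\frac{\gamma_{x_t}}{1+4\sigma_{x_t}/\eta^2}\ge\frac{k\gamma}{1+4\sigma(S_k)/\eta^2}=\frac{k\gamma}{1+4\eta}.\qquad\square$$

### C. The guarantee

**Proof of Theorem 5.1.** If $(1+2\eta)\mu\ge\Lambda$, then (6) is immediate. Otherwise $\mu+2w<\Lambda\le\delta$, so both lemmas apply, and
$$\frac{\gamma}{\beta(1+\eta)(1+4\eta)}\le\int_{-w}^{\mu}\frac{da}{\Lambda-a-2w}\le\ln\frac{\Lambda}{\Lambda-(1+2\eta)\mu}.$$
Rearranging and using the concavity of $s\mapsto1-e^{-s}$, we obtain
$$\frac{(1+2\eta)\mu}{\Lambda}\ge1-\exp\Big(-\frac{\gamma}{\beta(1+\eta)(1+4\eta)}\Big)\ge\frac{1-e^{-\gamma/\beta}}{(1+\eta)(1+4\eta)}.\qquad\square$$

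*Remark 5.4:* The parameters $\gamma$ and $\eta$ involve only the selected nodes. They can be computed by solving $k$ linear systems in $L+\lambda(S_k)I$, so a run can be certified without knowing the optimum. Proposition 4.2 shows that, at $\gamma=1/p$, the limiting factor $1-e^{-\gamma}$ cannot be replaced by anything larger than $\gamma$.

The freedom in choosing $\mu$ also gives a bound that depends only on the graph and the budget. Let $\gamma_*=\min_x\gamma_x$ and $\sigma_*=\max_x\sigma_x$, both taken at rate $\lambda^*$.

*Corollary 5.5:* With an absolute implied constant,
$$\lambda(S_k)\ge\big(1-e^{-\gamma_*}-O(\sigma_*^{1/4})\big)\lambda^*.$$

**Proof.** We may assume $\sigma_*\le1/4$. By (4), $\lambda^*/\delta\le2\sigma_*$, so $\Lambda=\lambda^*$ and $\beta\le1+2\sigma_*$. Put $\epsilon=\sigma_*^{1/4}$ and $\mu=\max\{\lambda_k,\epsilon\lambda^*\}\le\lambda^*$. For $\theta\ge0$, both
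$$\frac1{\theta+\mu}-\frac1{\theta+\lambda^*}\qquad\text{and}\qquad\frac{\mu}{(\theta+\mu)^2}$$
lie between $0$ and $\lambda^*/(\epsilon(\theta+\lambda^*)^2)$. Hence, at rate $\mu$, every node has $\sigma_x\le\epsilon^3$ and $\gamma_x\ge\gamma_*/(1+\epsilon^3)$. Apply (6) and use $\lambda_k\ge\mu-\epsilon\lambda^*$. □

## VI. Model Networks

When nearly all nodes have the same degree and capacity, the score overrates them equally. We show that the loss then vanishes if $\sigma_*\to0$. Throughout this section the rate is $\mu=\lambda^*$.

### A. Regular graphs

Let $\Gamma_-$ and $\Gamma_+$ be the minimum and maximum of $\frac1n\sum_{x\in S}c_x$ over sets of size $k$.

*Theorem 6.1:* If $\mathcal G$ is $d$-regular and $\sigma_*\le1/4$, then, with an absolute implied constant,
$$\Gamma_--O(\sigma_*^{1/3})\lambda^*\le\lambda(S_k)\le\lambda^*\le(1+4\sqrt{\sigma_*})\,\Gamma_+.$$
In particular, $\lambda(S_k)\sim\lambda^*\sim k/\operatorname{tr}R$ on every sequence of vertex-transitive graphs and budgets with $\sigma_*\to0$.

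**Proof.** By (4), $\lambda^*<d$. By (7), $\|F_a\|^2\le n/(d-\lambda^*)$. Lemma 5.3 therefore gives
$$\Gamma_-\le\frac{d+\lambda^*}{d-\lambda^*}(1+\eta)(1+4\eta)(\lambda_k+\eta\lambda^*).\tag{9}$$
Here $\eta\le\sigma_*^{1/3}$, and the first factor is at most $1/(1-2\sigma_*)$. This proves the lower bound.

For the upper bound, let $T$ be optimal and put $\mu'=\lambda^*/\sqrt{\sigma_*}$. Primes denote quantities at rate $\mu'$. The entry $R_{yy}$ is a convex function of the rate, with derivative $-(R^2)_{yy}$. Hence $R'_{yy}\ge(1-\sqrt{\sigma_*})R_{yy}$.

Let $h=\max_{y\in T}h'_y$. At each node, $h^2\le\sum_y(h'_y)^2$, and the same inequality holds for squared differences along each edge. By (3),
$$h^\top(L+\mu'I)h\le\sum_{y\in T}c'_y\le\frac{n\Gamma_+}{1-\sqrt{\sigma_*}}.$$
The vector $\mathbf 1-h$ vanishes on $T$, so $\lambda^*\|\mathbf 1-h\|^2\le h^\top Lh$. The triangle inequality and Cauchy–Schwarz give
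$$n\lambda^*\le\Big(\sqrt{h^\top Lh}+\sqrt{\lambda^*}\,\|h\|\Big)^2\le(1+\sqrt{\sigma_*})\,h^\top(L+\mu'I)h.$$
Finally, $(1+s)/(1-s)\le1+4s$ for $0\le s\le1/2$. □

Inequality (9) needs only $\lambda^*<d$. If $d$ is fixed and $k=o(n)$, then $\lambda^*\to0$ by (1). For large $n$, (9) with $\eta\le1$ gives $\Gamma_-\le60\lambda^*$, and so
$$k\le60\,n\lambda^*\max_xR_{xx}.\tag{10}$$

### B. Tori

*Corollary 6.2:* Fix $D\ge2$, let $\mathcal G$ be the torus $\mathbb Z_N^D$, and let $k\to\infty$ with $k=o(n)$. Then
$$\lambda(S_k)\sim\lambda^*\sim\begin{cases}\dfrac{4\pi k}{n\ln(n/k)},&D=2,\\[2ex]\dfrac{2D\,p_D\,k}{n},&D\ge3,\end{cases}$$
where $p_D$ is the probability that simple random walk on $\mathbb Z^D$ never returns.

**Proof.** Here $R_{xx}=\operatorname{tr}R/n$ and $\sigma_*=\lambda^*\operatorname{tr}R^2/\operatorname{tr}R$. By (10), the zero eigenvalue of $L$ accounts for at most a fraction $60/k$ of $\operatorname{tr}R$, and it contributes at most $60/k$ to $\sigma_*$.

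The eigenvalues of $L$ are $\sum_i4\sin^2(\pi\xi_i/N)$ for $\xi\in\mathbb Z_N^D$, so $O(ns^{D/2})$ of them lie in $(0,s]$. Integration by parts shows that the nonzero eigenvalues contribute $O(n\sqrt{\lambda^*})$ to $\lambda^*\operatorname{tr}R^2$ if $D\ge3$, and $O(n)$ if $D=2$.

For $D\ge3$, the same count shows that the Riemann sum $R_{xx}$ converges to the lattice Green function $1/(2Dp_D)$. So $\sigma_*\to0$, and Theorem 6.1 applies.

For $D=2$, comparing the sum with an integral gives
$$R_{xx}\sim\frac1{4\pi}\ln\frac1{\lambda^*+1/n}\to\infty.$$
Again $\sigma_*\to0$, so $\lambda(S_k)\sim\lambda^*\sim k/(nR_{xx})$. Since $1\le R_{xx}=O(\ln(1/\lambda^*))$, it follows that $\ln(1/\lambda^*)\sim\ln(n/k)$. For large $n$ we also have $\lambda^*\le\lambda^*+1/n\le2k/n$. Hence $R_{xx}\sim\ln(n/k)/(4\pi)$. □

The restriction $D\ge2$ is necessary. On a cycle, $\lambda(S)=4\sin^2(\pi/(2\ell))$, where $\ell$ is the length of the longest arc between consecutive grounded nodes, and APPROX bisects a longest arc. For $n=4^j$ and $k=2^j-1$, it ends with $\ell=2^{j+1}$, while the optimum has $\ell\sim2^j$. The ratio tends to $1/4$.

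### C. Random regular graphs

*Corollary 6.3:* Fix $d\ge3$, let $\mathcal G$ be a uniformly random $d$-regular graph, and let $k\to\infty$ with $k=o(n)$. Then, in probability,
$$\lambda(S_k)\sim\lambda^*\sim\frac{d(d-2)}{d-1}\cdot\frac kn.$$

**Proof.** We use two known facts. With probability tending to one, the second smallest eigenvalue of $L$ is at least a constant $\theta_0>0$ [15]. The number of cycles of each fixed length is bounded in probability [16].

The first fact gives $R_{xx}\le1/(n\lambda^*)+1/\theta_0$, so $n\lambda^*\to\infty$ by (10). Consequently,
$$\sigma_*\le(d+\lambda^*)\Big(\frac1{n\lambda^*}+\frac{\lambda^*}{\theta_0^2}\Big)\to0.$$

By the second fact, there are radii tending to infinity within which all but $o(k)$ nodes have tree neighborhoods. In the formula
$$R_{xx}=\int_0^\infty e^{-\lambda^*s}(e^{-sL})_{xx}\,ds,$$
the range $s>s_0$ contributes at most $1/(n\lambda^*)+e^{-\theta_0s_0}/\theta_0$. On the range $s\le s_0$, the integrand for these nodes converges to the return probability on the $d$-regular tree. Hence $R_{xx}$ tends uniformly to the Green function of that tree, $(d-1)/(d(d-2))$.

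The other $o(k)$ nodes have $0<c_x\le d+\lambda^*$. So $\Gamma_-$ and $\Gamma_+$ are both asymptotic to the stated value, and Theorem 6.1 applies. □

## VII. Conclusions

The eigenvector score of [1] can be justified without reference to the increment it was designed to estimate. With exact eigenvectors, it approximates the optimum, capped at the minimum degree, within a factor governed by the escape probabilities of the selected nodes. For growing sublinear budgets it is asymptotically optimal on tori of fixed dimension at least two and on random regular graphs of fixed degree at least three. Greedy selection by true increments can lose a factor of order $n$ even when its selected nodes have large escape probabilities. We have not determined whether $1-e^{-\gamma}$ is the best limiting factor, nor how much numerical error in the eigenvectors the guarantee tolerates.

## References

[1] R. Wang, X. Zhou, Z. Zhang, and G. Chen, "Maximizing the smallest eigenvalue of grounded Laplacian matrix by node selection," preprint.

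[2] H. Liu, X. Xu, J.-A. Lu, G. Chen, and Z. Zeng, "Optimizing pinning control of complex dynamical networks based on spectral properties of grounded Laplacian matrices," *IEEE Trans. Syst. Man Cybern. Syst.*, vol. 51, no. 2, pp. 786–796, 2021.

[3] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," arXiv:1406.2271.

[4] M. Ravichandran, "Principal submatrices, restricted invertibility, and a quantitative Gauss–Lucas theorem," *Int. Math. Res. Not.*, 2020.

[5] S. Patterson, N. McGlohon, and K. Dyagilev, "Optimal k-leader selection for coherence and convergence rate in one-dimensional networks," arXiv:1604.07094.

[6] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran, "Maximizing the smallest eigenvalue of a symmetric matrix: A submodular optimization approach," *Automatica*, vol. 95, pp. 446–454, 2018.

[7] X. Zhou, R. Wang, W. Li, and Z. Zhang, "Maximizing the smallest eigenvalue of grounded Laplacian matrix," arXiv:2110.12576.

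[8] Z. Mao, T. Fan, and L. Lü, "Perturbation-based pinning control strategy for enhanced synchronization in complex networks," arXiv:2504.00493.

[9] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Program.*, vol. 14, pp. 265–294, 1978.

[10] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[11] X. Zhou, H. Sun, W. Li, and Z. Zhang, "Optimization on the smallest eigenvalue of grounded Laplacian matrix via edge addition," arXiv:2309.17019.

[12] H. Egnell, "Extremal properties of the first eigenvalue of a class of elliptic eigenvalue problems," *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, vol. 14, pp. 1–48, 1987.

[13] H. Li, R. Peng, L. Shan, Y. Yi, and Z. Zhang, "Current flow group closeness centrality for complex networks," arXiv:1802.02556.

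[14] J. Rauch and M. Taylor, "Potential and scattering theory on wildly perturbed domains," *J. Funct. Anal.*, vol. 18, pp. 27–59, 1975.

[15] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.

[16] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1999, pp. 239–298.
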